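# Tuning-Free Minimax Estimation of Laplacian Eigenpairs from a Learned Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the eigenpairs of a weighted Laplace–Beltrami operator from samples is a basic problem in spectral clustering and manifold learning. For $C^2$ densities on a $d$-dimensional manifold, the minimax error in $H^1$ is at least of order $n^{-2/(d+4)}$. When the manifold is unknown, the available upper bound loses logarithmic factors, assumes extra smoothness, and uses a bandwidth that depends on $d$. In this paper, we remove all three restrictions. We learn the graph by a convex program with a logarithmic barrier on the degrees, with all coefficients fixed independently of the sample size and the model. We establish (i) that the resulting estimator attains the minimax rate up to a constant, with the sample as its only input, and (ii) that the learned Laplacian converges spectrally to the Langevin generator at the same rate for densities with unbounded support, including all nondegenerate finite Gaussian mixtures. The reason is that the optimality conditions of the program balance bias against variance at every sample point, in every dimension.

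**Keywords:** graph learning, manifold learning, spectral convergence, minimax estimation

## 1 Introduction

Spectral clustering and Laplacian eigenmaps represent a point cloud by the first eigenvectors of a graph Laplacian [1], [2]. Their statistical justification is that these vectors approximate eigenfunctions of a differential operator determined by the sampling distribution. Quantitative versions of this statement are known on compact manifolds with densities bounded away from zero [3], [4], [5].

García Trillos, Li and Venkatraman [6] posed the corresponding minimax problem, with both the manifold and the density unknown. They proved a lower bound of order $n^{-2/(d+4)}$ for $C^2$ densities and matched it when the manifold is known. For an unknown manifold, their graph estimator reaches this rate up to logarithmic factors, which they expect to be removable. It also needs a $C^{2,\alpha}$ density and a bandwidth chosen as a function of $d$. Divol [7] has since obtained a logarithm-free comparison between empirical and population spectra at a prescribed bandwidth, in terms of the smallest mass of a ball of that radius.

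Less is known when the support is unbounded, since the smallest ball mass is then zero and a graph with a small fixed bandwidth breaks apart in the tails. For a single Gaussian, Ding and Hu [8] prove convergence of eigenvalues after a random number of spurious ones is discarded. Variable bandwidths are a natural remedy, and their pointwise limits are computed in [9], [10].

A separate line of work obtains the edge weights from an optimization problem. The log-degree model of Kalofolias [11], [12] is a standard example, but we are not aware of a continuum limit theorem for it. For the related quadratically regularized transport graph, [13] proves a pointwise limit after replacing the optimizer by a first-order approximation.

**Table 1.** Guarantees for eigenpair estimation.

| Method | Bandwidth is an input | Density | Unbounded support | Rate |
|---|---|---|---|---|
| Proximity graphs [5] | yes | $C^{2,\alpha}$ | no | $n^{-1/(d+4)}$ up to logarithms, in $L^2$ |
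| Proximity graph [6] | yes | $C^{2,\alpha}$ | no | $n^{-2/(d+4)}$ up to logarithms, in $H^1$ |
| Plug-in, known manifold [6] | yes | $C^2$ | no | $n^{-2/(d+4)}$, in $H^1$ |
| Proximity graph [8] | yes | one Gaussian | yes | $n^{-c}$ for $c<2/(d+6)$, eigenvalues with shifted index |
| **This paper** | **no** | $C^2$ | **yes** (Theorem 1) | $n^{-2/(d+4)}$, in energy norm or $H^1$ |

We show that the log-degree model solves the minimax problem of [6]. Our contributions are as follows:

1) We give an estimator whose risk is $O(n^{-2/(d+4)})$ uniformly over $C^2$ densities on unknown compact manifolds. It uses neither the dimension nor any bound on the model.

2) We prove that the Laplacian of the exact minimizer, multiplied by $d+4$, converges spectrally to the Langevin generator. The rate $n^{-2/(d+4)}$ holds for a class of densities with unbounded support. No sample and no eigenvalue is discarded.

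3) We show that the dual variables of the program estimate the density, and that the sum of the squared weights identifies $d$.

Two tools come from earlier work. Measuring the residual of an eigenfunction in a dual energy norm follows [6], [14]. The use of the geodesic flow to compare nonlocal and local energies follows [3].

***Synopsis:*** Section 2 states the problem, and Section 3 describes the estimator. Section 4 presents the theorems and the estimates behind them. Section 5 concludes. Proofs are given in the Appendix.

## 2 Problem Formulation

### 2.1 Notations

On a manifold $M\subset\mathbb R^D$, $\operatorname{dist}$ is the geodesic distance, $B(x,r)$ is a geodesic ball, and $\operatorname{avg}_B$ is the average over $B$ with respect to volume. The unit ball of $\mathbb R^d$ has volume $v_d$. We write $t_+=\max(t,0)$ and $[f]_{xy}=f(y)-f(x)$.

Given samples $x_1,\dots,x_n$, a function $f$ is identified with the vector $f_i=f(x_i)$. We set $\langle f,g\rangle_n=\frac1n\sum_i f_ig_i$, with norm $\|\cdot\|_n$. The symbols $\lesssim$, $\asymp$, $C$ and $c$ refer to positive constants independent of $n$. Throughout,
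$$\varepsilon=n^{-2/(d+4)}.$$

### 2.2 Sampling Model

The samples are independent with law $\mu=q\,d\mathrm{vol}$ on $M$. For some $A\ge1$ and $a\in(0,1)$, we assume:

**(A1)** $M$ is a smooth connected submanifold of dimension $d\ge1$, without boundary and closed in $\mathbb R^D$. Its reach is at least $1/A$, and the covariant derivative of its second fundamental form is bounded by $A$.

**(A2)** $q\propto e^{-V}$, where $V\in C^2(M)$, $V\ge1$, $|\nabla V|\le AV^a$ and $|\nabla^2V|\le AV^{2a}$. Whenever $V(x)\ge A$, there is a point $y$ with $\operatorname{dist}(x,y)\le AV(x)^{-a}$ and $V(y)\le V(x)-1$.

We call the move from $x$ to $y$ a *descent step*.

**Remark 1.** On a compact manifold, every positive $C^2$ density satisfies (A2) for large $A$. On $\mathbb R^d$, every finite mixture of nondegenerate Gaussians satisfies it with $a=1/2$. Indeed, $V\asymp1+|x|^2$, $|\nabla V|\lesssim1+|x|$, $|\nabla^2V|\lesssim1+|x|^2$, and $x\cdot\nabla V\ge c|x|^2$ for large $|x|$.

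### 2.3 Eigenpair Estimation

For $\theta\in\{0,1\}$, consider the self-adjoint operator on $L^2(\mu)$ associated with the form $\int q^\theta|\nabla f|^2d\mu$:
$$\mathcal L_\theta f=-q^{-1}\operatorname{div}(q^{1+\theta}\nabla f).$$
The case $\theta=0$ is the Langevin generator. The case $\theta=1$ is the operator of [6], and we consider it only for compact $M$. The eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\varphi_j$. Let $S_k$ be the unit sphere of the eigenspace of $\lambda_k$.

Let $\mathcal C=\mathcal C(d,D,A,k,\gamma)$ be the class of pairs $(M,q)$ such that:

- $M$ is compact and satisfies (A1);
- $q\in C^2(M)$, $1/A\le q\le A$, and $|\nabla q|,|\nabla^2q|\le A$;
- every eigenvalue of $\mathcal L_1$ different from $\lambda_k$ is at distance at least $\gamma$ from it.

These pairs satisfy (A2) with uniform constants.

***Problem 1:*** Given the samples alone, construct $\tilde\lambda\in\mathbb R$ and $\tilde f\in C(\mathbb R^D)$ that minimize, up to a constant factor, the risk for $\mathcal L_1$:
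$$\mathrm{Risk}=\sup_{(M,q)\in\mathcal C}\mathbb E\Big[|\tilde\lambda-\lambda_k|+\min_{\varphi\in S_k}\|\tilde f-\varphi\|_{H^1(M)}\Big].$$

For $k\ge2$, the lower bound in [6, Section 1.2] states that every estimator satisfies
$$\mathrm{Risk}\ge c\,n^{-2/(d+4)}.\tag{1}$$
It is proved with densities on a flat torus, and so applies whenever the parameters of $\mathcal C$ admit that family.

## 3 Proposed Optimization Framework

### 3.1 Problem Reformulation

For symmetric weights $w_{ij}\ge0$ with zero diagonal, let $\deg_i=\sum_jw_{ij}$. We solve the log-degree program of [11] with fixed coefficients:
$$\min_{w\ge0}\ \sum_{i<j}\Big(|x_i-x_j|^2w_{ij}+\tfrac12w_{ij}^2\Big)-\sum_i\log\deg_i.\tag{2}$$
The objective is strictly convex and coercive. For $n\ge2$, it therefore has a unique minimizer, and all degrees of the minimizer are positive. In terms of the dual variables $u_i=1/\deg_i$, the KKT conditions read
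$$w_{ij}=\big(u_i+u_j-|x_i-x_j|^2\big)_+\quad(i\ne j),\qquad u_i\sum_jw_{ij}=1.\tag{3}$$
Related descriptions of the solution are used in [12], [15].

### 3.2 Algorithmic Development

The following calculation motivates the estimator and is justified in Section 4. If $u\approx h^2/2$ near a point, then that point has about $N\asymp nqh^d$ neighbors with weights of order $h^2$. The second equation in (3) forces $h^4\asymp1/N$. This is the balance between squared bias and variance for a twice differentiable target, and it holds whatever the value of $d$. Keeping the constants gives the bandwidth
$$h(x)=\Big(\frac{d+2}{v_d\,n\,q(x)}\Big)^{1/(d+4)}.\tag{4}$$

Fix a smooth function $\kappa:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

> **Algorithm 1: Eigenpairs from the log-degree graph**
>
> **Input:** the samples, and the target $(k,\theta)$.
>
> 1. Solve (2) and set $u_i=1/\deg_i$.
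> 2. Let $\hat d\in\{1,\dots,D\}$ be nearest to $4n/\sum_{i<j}w_{ij}^2-4$.
> 3. Set
> $$\hat q_i=\frac{\hat d+2}{v_{\hat d}\,n\,(2u_i)^{(\hat d+4)/2}},\qquad W_{ij}=(\hat d+4)(\hat q_i\hat q_j)^{\theta/2}w_{ij}.$$
> 4. Compute the eigenvalues $\hat\lambda_1\le\hat\lambda_2\le\cdots$ of $\operatorname{Diag}(W\mathbf 1)-W$, with eigenvectors $\hat\varphi_j$ orthonormal for $\langle\cdot,\cdot\rangle_n$.
> 5. Let $r$ be the smallest number in $2^{\mathbb Z}$ with $r^2\ge\max_iu_i$, and define
> $$\mathcal Sf(x)=\frac{\sum_i\kappa(|x-x_i|^2/r^2)f_i}{\max\{1,\sum_i\kappa(|x-x_i|^2/r^2)\}}.$$
>
> **Output:** $\tilde\lambda=\min\{\hat\lambda_k,\log n\}$ and $\tilde f=\mathcal S\hat\varphi_k$.

For $\theta=0$, the vectors $\hat\varphi_j$ are those of the unmodified learned graph.

### 3.3 Computational Complexity

Forming the distances takes $O(n^2D)$ operations. The first-order solvers of [11], [15] for (2) take $O(n^2)$ operations per iteration, and Step 4 is one symmetric eigenvalue computation. Our results concern the exact minimizer of (2).

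## 4 Convergence Analysis

### 4.1 Spectral Convergence and Minimax Optimality

Define the graph energy and its norm by
$$\mathcal E(f,g)=\frac1n\sum_{i<j}W_{ij}(f_i-f_j)(g_i-g_j),\qquad\|f\|_{\mathcal E}^2=\mathcal E(f,f)+\|f\|_n^2.$$
The following two theorems are proved in Appendices A.8 and A.9.

**Theorem 1.** *Assume (A1) and (A2). Let $\theta=0$, or let $\theta=1$ with $M$ compact. Then $\mathbb P(\hat d=d)\to1$. For each fixed $k$, there is a constant $C$ such that, for all $t>0$,*
$$\mathbb P\Big(|\hat\lambda_k-\lambda_k|+\min_{\varphi\in S_k}\|\hat\varphi_k-\varphi\|_{\mathcal E}>t\,n^{-2/(d+4)}\Big)\le\frac C{t^2}+o(1),$$
*where the $o(1)$ term does not depend on $t$.*

**Theorem 2.** *For $n\ge\max(k,2)$, Algorithm 1 with $\theta=1$ satisfies*
$$\mathrm{Risk}\le C(d,D,A,k,\gamma)\,n^{-2/(d+4)}.$$

**Remark 2.** Theorem 2 and (1) solve Problem 1. Optimality is claimed for its loss, which includes the gradient error. We do not claim it for eigenvalues alone or for the $L^2$ loss.

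From now on, $W$ and $\mathcal E$ are defined with $d$ in place of $\hat d$. They agree with those of the algorithm when $\hat d=d$. All statements are for sufficiently large $n$. On $\mathcal C$, every constant and every threshold on $n$ depends only on the parameters of the class and the indices of the eigenfunctions involved.

### 4.2 Local Scales

We begin with the continuum operator. The proof is deferred to Appendix A.1.

**Lemma 1.**

*(i) $\mathrm{vol}\{V\le t\}\lesssim t^D$ for $t\ge1$, and these sets are compact.*

*(ii) Every compactly supported Lipschitz function $g$ satisfies*
$$\int V^ag^2d\mu\lesssim\int\big(V^{-a}|\nabla g|^2+g^2\big)d\mu.$$

*(iii) The spectrum of $\mathcal L_\theta$ is discrete. For each eigenfunction $\varphi$ and each $\eta>0$,*
$$\big(|\varphi|+|\nabla\varphi|+|\nabla^2\varphi|\big)(x)+\Big(\operatorname{avg}_{B(x,cV(x)^{-a})}|\nabla^3\varphi|^2\Big)^{1/2}\lesssim e^{\eta V(x)}.$$
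*On $\mathcal C$, each $\lambda_j$ is uniformly bounded, and $\lambda_j\to\infty$ uniformly.*

With $h$ as in (4), set
$$\ell=(\log n)^{-a},\quad T=\log\log n,\quad h_*=\ell T^2,\quad\rho=\ell T^{-(d+2)},\quad s=\min\{c_0h,\rho\}.$$
The constant $c_0\le1/10$ is fixed in Proposition 1. Within distance one of $\{V\le2\log n\}$, we have
$$|\nabla V|+|\nabla\log h|\lesssim1/\ell.\tag{5}$$
In particular, the Lipschitz constant of $s$ is $O(\rho/\ell)=o(1)$.

A maximal family of disjoint balls $B(y,s(y)/3)$ gives a deterministic partition of $M$ into cells $Q$ with
$$B(y_Q,s_Q/3)\subset Q\subset B(y_Q,s_Q),\qquad s_Q=s(y_Q).$$
Let $N_Q$ be the number of samples in $Q$. Let $G$ be the event that
$$\max_iV_i\le\log n+(D+1)T\quad\text{and}\quad|N_Q-n\mu(Q)|\le\tfrac12n\mu(Q)+s_Q^{-1}$$
for every cell meeting $\{V\le2\log n\}$. The next lemma is proved in Appendix A.2.

**Lemma 2.** *We have $\mathbb P(G^c)\to0$, and on $\mathcal C$ we have $\mathbb P(G^c)\lesssim\exp(-cn^{1/(d+4)})$. On $G$, the following hold with constants independent of $c_0$.*

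*(i) If $h(y_Q)\le5h_*$, then $\frac14n\mu(Q)\le N_Q\le2n\mu(Q)$.*

*(ii) If $h(y)\le\ell$ and $K\ge1$ is fixed, then $B(y,Kh(y))$ contains $\asymp h(y)^{-4}$ samples.*

*(iii) If $\ell\lesssim t\le h_*$, a ball of radius $O(\ell T)$ contains $\lesssim(\ell T)^dt^{-(d+4)}$ samples with $h_i\ge t$.*

### 4.3 Structure of the Learned Graph

The first result locates the dual variables up to constants, or up to powers of $T$ in the tails. Its proof is in Appendix A.3.

**Proposition 1.** *There is $c_1>0$ such that the following hold on $G$.*

*(i) All edges have length $\lesssim\ell T$, and $u_i\lesssim\ell^2T^2$ for all $i$.*

*(ii) If $h_i\le c_1\ell$, then $u_i\asymp h_i^2$. The edges at $i$ have length $\lesssim h_i$ and weight $\lesssim h_i^2$.*

*(iii) If $h_i>c_1\ell$, then $u_i\gtrsim\ell^2T^{-(d+2)}$, and every neighbor $j$ of $i$ has $h_j\gtrsim\ell$.*

*Moreover, $W_{ij}\asymp w_{ij}$, and $c_0$ can be fixed so that $u_i\ge100\,s(x_i)^2$ for all $i$.*

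The second result shows that a vector of bounded energy cannot concentrate in the tails. This is what excludes spurious eigenvalues. Its proof is in Appendix A.4.

**Proposition 2.** *On $G$, every $f\in\mathbb R^n$ satisfies $\frac1n\sum_iV_i^af_i^2\lesssim\|f\|_{\mathcal E}^2$.*

### 4.4 Error Bounds

Let $\Omega_j=\{V\le0.9\log n+j\}$ and $\omega=e^{V/1000}$. Since $h^4\asymp\varepsilon^2e^{4V/(d+4)}$ and $4/(d+4)\le0.8$, Lemma 1(i) gives
$$\int h^4\omega^{10}d\mu\lesssim\varepsilon^2,\qquad\int_{M\setminus\Omega_0}\omega^{10}d\mu\lesssim n^{-0.81}\le n^{-0.01}\varepsilon^2.\tag{6}$$
On $\Omega_6$, the bandwidth $h$ is at most a negative power of $n$, and $s=c_0h$.

Put $\bar u=h^2/2$. For $x,y\in\Omega_5$, define
$$\bar w(x,y)=\big(\bar u(x)+\bar u(y)-|x-y|^2\big)_+,\qquad\bar W(x,y)=(d+4)\big(q(x)q(y)\big)^{\theta/2}\bar w(x,y),$$
and set both kernels to zero otherwise. If $\bar w(x,y)>0$, then (5) gives $V(x)-V(y)=o(1)$ and $\operatorname{dist}(x,y)\le2h(x)$.

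Fix an eigenpair $(\lambda,\varphi)$. The sets $\Omega_0$ and $M\setminus\Omega_1$ are at Euclidean distance $\gtrsim\ell$. Mollifying an indicator in $\mathbb R^D$ therefore gives a cutoff $\chi$ on $M$, equal to $1$ near $\Omega_0$ and supported in $\Omega_1$, with $|\nabla^j\chi|\lesssim\ell^{-j}$ for $j\le3$. Put $\bar\varphi=\chi\varphi$ and, on $\Omega_4$,
$$\Gamma(x)=\int_0^1\operatorname{avg}_{B(x,3\sigma h(x))}|\nabla^3\bar\varphi|\,d\sigma.$$
Lemma 1(iii), (6), Jensen's inequality and Fubini's theorem give
$$|\bar\varphi|+|\nabla\bar\varphi|+|\nabla^2\bar\varphi|\lesssim\omega,\qquad\int_{\Omega_4}h^4\Gamma^2d\mu\lesssim\varepsilon^2,\qquad\|(\mathcal L_\theta-\lambda)\bar\varphi\|_{L^2(\mu)}\lesssim\varepsilon.\tag{7}$$
Third derivatives enter only through their averages, which is why a $C^2$ density suffices.

The last three estimates control the bias, the dual variables, and the residual of an eigenfunction. They are proved in Appendices A.5–A.7.

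**Lemma 3.** *Uniformly for $x\in\Omega_4$,*
$$n\bar u(x)\!\int\bar w(x,y)d\mu(y)=1+O(h^2V^2),\qquad n\!\int\bar w(x,y)^2d\mu(y)=\frac8{d+4}+o(1),\tag{8}$$
$$-n\!\int\bar W(x,y)[\bar\varphi]_{xy}\,d\mu(y)=\mathcal L_\theta\bar\varphi(x)+O\big(h(\omega^2+\Gamma)\big).\tag{9}$$
*For every locally Lipschitz $g$,*
$$\Big|\frac n2\iint\bar W[\bar\varphi][g]\,d\mu\,d\mu-\int q^\theta\nabla\bar\varphi\cdot\nabla g\,d\mu\Big|\lesssim\varepsilon\Big(\int_{\Omega_2}|\nabla g|^2d\mu\Big)^{1/2}.\tag{10}$$

**Proposition 3.** *Let $e_i=u_i/\bar u_i-1$. Then*
$$\mathbb E\Big[\mathbf 1_G\,\frac1n\sum_{x_i\in\Omega_3}\omega_i^2e_i^2\Big]\lesssim\varepsilon^2,\qquad\mathbb P(G,\ \hat d\ne d)\lesssim\varepsilon^2.$$

**Proposition 4.** *The residual*
$$\operatorname{Res}(\varphi)=\sup_{f\in\mathbb R^n\setminus\{0\}}\frac{|\mathcal E(\varphi,f)-\lambda\langle\varphi,f\rangle_n|}{\|f\|_{\mathcal E}}$$
*satisfies $\mathbb E[\mathbf 1_G\operatorname{Res}(\varphi)^2]\lesssim\varepsilon^2$.*

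**Remark 3.** Union bounds are used only for the coarse counts in $G$. Every estimate of order $\varepsilon$ comes from a second moment, so no logarithm enters the rate.

## 5 Conclusion

A single convex program with fixed coefficients attains the minimax rate for Laplacian eigenpairs on an unknown compact manifold of unknown dimension. For the Langevin generator, the same rate holds for Gaussian mixtures and other light-tailed densities.

Several questions remain open. (1) The constants depend on the units of the data, and we have not studied their size or run numerical experiments. (2) The program selects the bandwidth appropriate for two derivatives and does not adapt to higher smoothness. (3) Our assumptions exclude boundaries, heavy tails, and indices $k$ that grow with $n$.

## A Appendix

We use the following standard consequences of (A1). There is $r_0>0$ such that $\exp_x$ is injective on $\{|v|\le r_0\}$, and points at Euclidean distance at most $r_0/2$ are at geodesic distance at most $r_0$. For $y=\exp_xv$ with $|v|\le r_0$,
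$$|x-y|^2=|v|^2\big(1+O(|v|^2)\big),\qquad\mathrm{Jac}=1+O(|v|^2),\qquad P_x(y-x)=v+O(|v|^3).\tag{11}$$
Here $\mathrm{Jac}$ is the Jacobian of $\exp_x$, and $P_x$ is the projection onto $T_xM$.

Balls of radius at most $r_0$ satisfy a uniform Poincaré inequality. Locally, $M$ is a graph with uniformly bounded $C^3$ norm. Its volume inside a Euclidean ball of radius $R$ is $O((1+R)^D)$.

### A.1 Proof of Lemma 1

The function $V^{1-a}$ is Lipschitz. Hence $V-V(x)=O_K(1)$ on $B(x,KV(x)^{-a})$ for each fixed $K$.

(i) A ball of fixed small radius centered in $\{V\le A\}$ has mass bounded below, so this set is bounded. From any $x$, it is reached in at most $V(x)$ descent steps of length at most $A$. Thus $\{V\le t\}$ lies in a ball of radius $O(t)$.

(ii) This is a drift argument in the spirit of [18]. Fix an integer $m$, take $R_m$ large, and let $V(x)\ge R_m$. Put $r=V(x)^{-a}$ and $B'=B(x,3Amr)$. On $B'$ we have $V/V(x)\in[1/2,2]$.

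After $m$ descent steps we reach a point $y$ with $B(y,r)\subset B'$ and $q(x)\le Ce^{-m}q$ on $B(y,r)$, where $C$ is independent of $m$. The Poincaré inequality on $B'$ gives
$$\operatorname{avg}_{B(x,r)}g^2\le C_mr^2\operatorname{avg}_{B'}|\nabla g|^2+C\operatorname{avg}_{B(y,r)}g^2.$$
Multiplying by $q(x)V(x)^a$, we obtain
$$\operatorname{avg}_{B(x,r)}(V^ag^2q)\le C_m\operatorname{avg}_{B'}(V^{-a}|\nabla g|^2q)+Cm^de^{-m}\operatorname{avg}_{B'}(V^ag^2q).$$
Integrate over $\{V(x)\ge R_m\}$ with respect to volume. The radius changes by at most a factor of two across $B'$, so Fubini's theorem yields
$$\int_{V\ge2R_m}V^ag^2d\mu\le C_m\int V^{-a}|\nabla g|^2d\mu+Cm^de^{-m}\int V^ag^2d\mu.$$
Choose $m$ with $Cm^de^{-m}\le1/2$ and absorb the last term. On $\{V<2R_m\}$, the weight $V^a$ is bounded.

(iii) Part (ii) and Rellich's theorem show that $H^1(\mu)$ embeds compactly in $L^2(\mu)$, so the spectrum is discrete. If a symmetric Markov semigroup is compact on $L^2$, its eigenfunctions belong to $L^p$ for all $1<p<\infty$ [16, Theorem 1.6.3].

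Rescale a ball of radius $r=cV(x)^{-a}$ to unit size. In graph coordinates, the eigenvalue equation is then uniformly elliptic with coefficients bounded in $C^1$. The interior $W^{3,p}$ estimate [17, Theorems 9.11 and 9.19] and the Sobolev embedding for $p>\max(d,2)$ bound the left side of (iii) by
$$Cr^{-3}\big(r^dq(x)\big)^{-1/p}\|\varphi\|_{L^p(\mu)}.$$
Taking $p$ large proves the bound.

On $\mathcal C$, disjointly supported bumps bound each $\lambda_j$ from above. A cover by $O(r^{-d})$ balls of radius $r$ with bounded overlap, together with the Poincaré inequality, gives $\lambda_j\gtrsim r^{-2}$ for $j>Cr^{-d}$. The local maximum estimate for elliptic equations bounds $\|\varphi_j\|_\infty$. All these constants are uniform on $\mathcal C$. ∎

### A.2 Proof of Lemma 2

Lemma 1(i) gives $\mu(V>t)\lesssim t^De^{-t}$. The first condition in $G$ therefore fails with probability $O(1/\log n)$.

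By Bernstein's inequality, the condition for a cell $Q$ fails with probability at most $2e^{-c/s_Q}$. There are $O((\log n)^D2^{jd})$ relevant cells with $s_Q\asymp2^{-j}$, and only $2^j\gtrsim1/\rho\ge(\log n)^a$ occurs. The sum of the failure probabilities tends to zero. On $\mathcal C$, the first condition always holds and $s\asymp n^{-1/(d+4)}$, which gives the stronger bound.

Put $\tau_Q=(s_Q/h(y_Q))^{d+4}$. By (4) and (5),
$$n\mu(Q)\asymp\tau_Qs_Q^{-4}.\tag{12}$$
If $h(y_Q)\le5h_*$, then $\tau_Q\ge T^{-C}$, so $s_Q^{-1}=o(n\mu(Q))$. This proves (i).

For (ii), sum (i) over the cells meeting $B(y,h(y)/2)$ for the lower bound, and over those meeting $B(y,Kh(y))$ for the upper bound.

For (iii), the cells containing the samples in question have $s_Q=\rho$ and total volume $O((\ell T)^d)$. On them, $nq\lesssim t^{-(d+4)}$. The terms $s_Q^{-1}$ sum to at most $T^C/\ell$, which is of lower order. ∎

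### A.3 Proof of Proposition 1

We first show that, for a large constant $C_1$,
$$\sqrt{u_i}\le\operatorname{dist}(x_i,y)+C_1h(y)\qquad\text{whenever }h(y)\le\ell.\tag{13}$$
If this fails, then (3) gives $w_{ij}\ge(C_1^2-1)h(y)^2$ for all other samples $x_j\in B(y,h(y))$. By Lemma 2(ii), $1=u_i\deg_i\gtrsim C_1^2(C_1^2-1)$, which is false for large $C_1$.

(i) The set $\{h\le\ell\}$ has the form $\{V\le\log n-a(d+4)T+O(1)\}$. On $G$, it is reached from any sample in $O(T)$ descent steps of length $O(\ell)$. Thus (13) gives $u_i\lesssim\ell^2T^2$. Every edge satisfies $|x_i-x_j|\le\sqrt{u_i}+\sqrt{u_j}$. By (11), its geodesic length $t$ satisfies
$$t\lesssim\ell T,\qquad t\le\sqrt{u_i}+\sqrt{u_j}+o(\ell).$$

(ii) By (5), $h\asymp h_i$ within distance $\ell$ of $x_i$. For small $c_1$, we therefore have $h\le\ell$ there. Suppose that an edge $ij$ has length $t\ge\ell$. Apply (13) to $i$ with $y=x_i$. Apply it to $j$ with $y$ on the connecting geodesic at distance $\ell$ from $x_i$. This gives
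$$t\le t-\ell+O(c_1\ell)+o(\ell),$$
which is impossible for small $c_1$.

Hence $t<\ell$, and (13) gives $u_i,u_j\lesssim h_i^2$. The bounds on length and weight follow. Lemma 2(ii) then gives $1/u_i=\deg_i\lesssim h_i^{-4}h_i^2$.

(iii) A neighbor $j$ with $h_j\le c_1\ell$ is within distance $\ell$ of $x_i$ by the preceding argument, so $h_j\gtrsim h_i$. Thus all neighbors have $h_j\gtrsim\ell$. Part (i) and Lemma 2(iii) give
$$1/u_i\lesssim\ell^2T^2(\ell T)^d\ell^{-(d+4)}=\ell^{-2}T^{d+2}.$$

None of these constants depends on $c_0$. A small $c_0$ gives $u_i\ge100s(x_i)^2$ in case (ii). In case (iii), this follows from $\rho^2=o(\ell^2T^{-(d+2)})$. Finally, if $M$ is compact, all samples fall under (ii), so $\hat q_i\asymp1$. Hence $W_{ij}\asymp w_{ij}$ for both values of $\theta$. ∎

### A.4 Proof of Proposition 2

*Step 1: Interpolation.* Write $Q\sim Q'$ if $\operatorname{dist}(y_Q,y_{Q'})\le5\max(s_Q,s_{Q'})$, allowing $Q=Q'$. Each cell has $O(1)$ adjacent cells. Since $u_i\ge100s(x_i)^2$, any two distinct samples in adjacent cells have $w_{ij}\ge s_Q^2$.

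Choose a deterministic Lipschitz partition of unity $\psi_Q$ with support within distance $2s_Q$ of $y_Q$ and with $|\nabla\psi_Q|\lesssim1/s_Q$. Let $m_Q$ be the sample mean of $f$ on $Q$ when $h(y_Q)\le5h_*$, and zero otherwise. Define
$$\mathcal If=\sum_Qm_Q\psi_Q,\qquad\mathcal E_Q=\frac1n\sum_{Q'\sim Q}\ \sum_{x_i\in Q,\,x_j\in Q'}w_{ij}(f_i-f_j)^2.$$
Then $\sum_Q\mathcal E_Q\lesssim\mathcal E(f,f)$.

Let $h(y_Q)\le4h_*$ and $Q'\sim Q$. We have the identity
$$\sum_{x_i\in Q,\,x_j\in Q'}(f_i-f_j)^2=N_{Q'}\sum_{x_i\in Q}(f_i-m_Q)^2+N_Q\sum_{x_j\in Q'}(f_j-m_{Q'})^2+N_QN_{Q'}(m_Q-m_{Q'})^2.$$
With Lemma 2(i) and (12), it gives
$$\frac1n\sum_{x_i\in Q}(f_i-m_Q)^2+\mu(Q)\sum_{Q'\sim Q}(m_Q-m_{Q'})^2\lesssim\frac{s_Q^2}{\tau_Q}\mathcal E_Q.\tag{14}$$
On $Q$, we have $|\mathcal If-m_Q|+s_Q|\nabla\mathcal If|\lesssim\sum_{Q'\sim Q}|m_Q-m_{Q'}|$. Consequently,
$$\frac1n\sum_{x_i\in Q}\big(f_i-\mathcal If(x_i)\big)^2+s_Q^2\int_Q|\nabla\mathcal If|^2d\mu\lesssim\frac{s_Q^2}{\tau_Q}\mathcal E_Q,\tag{15}$$
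$$\frac1n\sum_{x_i\in Q}f_i^2\lesssim\int_Q(\mathcal If)^2d\mu+\frac{s_Q^2}{\tau_Q}\mathcal E_Q,\qquad\int_Q(\mathcal If)^2d\mu\lesssim\frac1n\sum_{Q'\sim Q}\sum_{x_j\in Q'}f_j^2.\tag{16}$$

On $\Omega_5$, $\tau_Q$ is constant, and two cells at distance $O(h)$ are joined by a chain of $O(1)$ adjacent cells. Applying (14) along these chains gives, for each fixed $K$,
$$\frac1n\sum_{x_i\in\Omega_3}\ \sum_{x_j\in B(x_i,Kh_i)}h_i^2(f_i-f_j)^2\lesssim\mathcal E(f,f).\tag{17}$$

*Step 2: The far tail.* Put
$$\mathcal F=\{i:h_i>h_*\},\qquad X=\frac1{n\ell}\sum_{i\in\mathcal F}f_i^2,\qquad Y=\frac1n\sum_iV_i^af_i^2.$$
Proposition 1(i) and Lemma 2(iii) show that every vertex $j$ satisfies
$$\deg_j\gtrsim\ell^{-2}T^{-2},\qquad\sum_{i\in\mathcal F}w_{ij}\lesssim\ell^2T^2(\ell T)^dh_*^{-(d+4)}\le\ell^{-2}T^{-6}.$$
Every neighbor $j$ of $\mathcal F$ has $h_j\gtrsim\ell$, and hence $V_j^a\asymp1/\ell$. Multiply $f_i^2\le2(f_i-f_j)^2+2f_j^2$ by $w_{ij}$, and sum over $i\in\mathcal F$ and all $j$. This gives
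$$X\lesssim\ell T^2\mathcal E(f,f)+T^{-4}Y.\tag{18}$$

*Step 3: The remaining samples.* Let $\zeta$ be a cutoff equal to $1$ on $\{h\le2h_*\}$ and to $0$ on $\{h\ge3h_*\}$, with $|\nabla\zeta|\lesssim1/\ell$. Put $g=\zeta\,\mathcal If$.

On cells with $h(y_Q)\le4h_*$, we have $V^{-a}+V^as_Q^2\lesssim\tau_Q$. Indeed, $V^as_Q^2\lesssim\ell$ on all these cells. Moreover, either $\tau_Q$ is constant, or $V\asymp\log n$ and $\tau_Q\ge T^{-C}\ge\ell$.

By (15) and the second inequality in (16),
$$\int\big(V^{-a}|\nabla g|^2+g^2\big)d\mu\lesssim\|f\|_{\mathcal E}^2+X,$$
where $X$ accounts for $\nabla\zeta$. We have $\zeta=1$ on every cell containing a sample outside $\mathcal F$. The first inequality in (16), Lemma 1(ii) and (18) now give
$$Y\lesssim X+\mathcal E(f,f)+\int V^ag^2d\mu\lesssim\|f\|_{\mathcal E}^2+T^{-4}Y.$$
The last term is absorbed for large $n$. ∎

### A.5 Proof of Lemma 3

The integrals over the unit ball of
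$$1-|\xi|^2,\qquad(1-|\xi|^2)^2,\qquad\xi_1^2,\qquad(1-|\xi|^2)\xi_1^2$$
equal $v_d/(d+2)$ times $2$, $8/(d+4)$, $1$ and $2/(d+4)$, respectively. By (4), $nqh^{d+4}=(d+2)/v_d$.

Fix $p\in\Omega_4$ and $t\in[0,1]$, and evaluate $h$, $q$, $V$ and all derivatives at $p$. For $|\xi|\le3$, put $x=\exp_p(-th\xi)$ and $y=\exp_p((1-t)h\xi)$. Since $\nabla\log h=\nabla V/(d+4)$, Taylor's theorem and (11) give
$$\bar w(x,y)=h^2\Big(1-|\xi|^2+\frac{(1-2t)h}{d+4}\nabla V\cdot\xi+O(h^2V^2)\Big)_+.$$
We use $|(z+b)_+-z_+-b\mathbf 1_{z>0}|\le|b|\mathbf 1_{|z|\le|b|}$. The shell $\{|1-|\xi|^2|\le ChV\}$ has volume $O(hV)$. Therefore
$$\bar w(x,y)=h^2\Big[(1-|\xi|^2)_++\frac{(1-2t)h}{d+4}(\nabla V\cdot\xi)\mathbf 1_{|\xi|<1}+R_1\Big],\qquad\int|R_1|\,d\xi\lesssim h^2V^2.$$
For $b\in\{1,3/2\}$, we also have
$$\big(q(x)q(y)\big)^b\,\mathrm{Jac}=q^{2b}\big[1-b(1-2t)h\nabla V\cdot\xi+O(h^2V^2)\big].$$
Taylor's theorem with integral remainder gives
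$$[\bar\varphi]_{xy}=h\nabla\bar\varphi\cdot\xi+\tfrac12(1-2t)h^2\nabla^2\bar\varphi(\xi,\xi)+R_2,\qquad\int|R_2|\,d\xi\lesssim h^3\Gamma(p).$$

Take $t=0$, so that $p=x$. Terms odd in $\xi$ integrate to zero, and the moments above give (8). The same substitution gives
$$n\int\bar W[\bar\varphi]\,d\mu(y)=q^\theta\big[\Delta\bar\varphi-(2+\theta)\nabla V\cdot\nabla\bar\varphi+\nabla V\cdot\nabla\bar\varphi\big]+O\big(h(\omega^2+\Gamma)\big).$$
The second term in the bracket comes from the density, and the third from the variation of the bandwidth. The main term equals $-\mathcal L_\theta\bar\varphi$, which proves (9).

For (10), write $y=\exp_xv$ and express $[g]_{xy}$ as the integral of the derivative of $g$ along this geodesic. For each $t$, change variables from $(x,v)$ to the position $p$ and velocity $h(p)\xi$ at time $t$. The geodesic flow preserves the Liouville measure on $TM$. The first term in (10) therefore equals
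$$\int_0^1\!\!\int_{\Omega_2}\Phi_t\cdot\nabla g\,d\mu\,dt,\qquad\Phi_t(p)=\frac{nh^{d+1}}{2q}\int\xi\,\bar W(x,y)[\bar\varphi]_{xy}\,q(x)q(y)\,\mathrm{Jac}\,d\xi.$$
Insert the three expansions. All corrections of relative order $h$ are odd in $\xi$, so
$$\Phi_t=q^\theta\nabla\bar\varphi+O\big(h^2(\omega^2+\Gamma)\big).$$
The Cauchy–Schwarz inequality, (6) and (7) prove (10). ∎

### A.6 Proof of Proposition 3

*Dual variables.* Let $I=\{i:x_i\in\Omega_3\}$ and $b_i=\bar u_i\sum_{j\ne i}\bar w(x_i,x_j)-1$. Given $x_i\in\Omega_3$, the mean of $b_i$ is $O(h_i^2V_i^2)$ by (8). Its variance is $O(h_i^8\,nq_ih_i^d)=O(h_i^4)$. By (6),
$$\mathbb E\,\frac1n\sum_{i\in I}\omega_i^2b_i^2\lesssim\varepsilon^2.\tag{19}$$

Work on $G$ and put $\delta_i=u_i-\bar u_i$. The positive part is nondecreasing and 1-Lipschitz. Thus, for $i\in I$ and $j\ne i$,
$$w_{ij}-\bar w(x_i,x_j)=t_{ij}(\delta_i+\delta_j),\qquad t_{ij}=t_{ji}\in[0,1].$$
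By Proposition 1(ii), we may take $t_{ij}=0$ unless $\operatorname{dist}(x_i,x_j)\lesssim h_i$. There are $O(h_i^{-4})$ such indices $j$. Summing over $j$ and using (3), we obtain
$$\frac{\delta_i}{u_i\bar u_i}+\sum_{j\in I\setminus\{i\}}t_{ij}(\delta_i+\delta_j)=-\frac{b_i'}{\bar u_i},\qquad b_i'=b_i+O(1)\mathbf 1_{x_i\notin\Omega_2}.$$
The correction in $b_i'$ collects the indices $j\notin I$.

Multiply by $\omega_i^2\delta_i$ and sum over $I$. The first term contributes $\asymp\sum_I\omega_i^2e_i^2$. A pair $\{i,j\}$ contributes
$$t_{ij}\Big[\frac{\omega_i^2+\omega_j^2}2(\delta_i+\delta_j)^2+\frac{\omega_i^2-\omega_j^2}2(\delta_i^2-\delta_j^2)\Big].$$
When $t_{ij}\ne0$, we have $\omega_j/\omega_i=1+o(1)$. The pairs together therefore contribute at least $-o(1)\sum_I\omega_i^2e_i^2$. The right side is $-\sum_I\omega_i^2b_i'e_i$. By Cauchy–Schwarz,
$$\sum_I\omega_i^2e_i^2\lesssim\sum_I\omega_i^2(b_i')^2.$$
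The first claim follows from (19) and (6).

*Dimension.* Let $Z=\frac1n\sum_i\sum_jw_{ij}^2$. By Proposition 1, each inner sum is at most $T^C$. By (6), the rows with $x_i\notin\Omega_2$ have a total contribution whose second moment on $G$ is $O(\varepsilon^2)$. The same holds for the fraction of such rows.

In the other rows, replacing $w$ by $\bar w$ changes $Z$ by $O(\frac1n\sum_I|e_i|)$. Given $x_i$, the sum $\sum_{j\ne i}\bar w(x_i,x_j)^2$ has mean $8/(d+4)+o(1)$ and variance $O(h_i^4)$. Hence
$$\Big|Z-\frac8{d+4}\Big|\le o(1)+Z',\qquad\mathbb E[\mathbf 1_G(Z')^2]\lesssim\varepsilon^2,$$
where the $o(1)$ term is deterministic. Since $\hat d$ rounds $8/Z-4$, Markov's inequality proves the second claim. ∎

### A.7 Proof of Proposition 4

Call a random linear functional of $f$ *negligible* if, on $G$, it is bounded by $Z\|f\|_{\mathcal E}$ with $\mathbb E[\mathbf 1_GZ^2]\lesssim\varepsilon^2$. We split the residual into four negligible parts.

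*Step 1: Truncation.* The function $\varphi-\bar\varphi$ vanishes on $\Omega_0$, and both it and its gradient are $O(\omega)$. By Proposition 1, $\deg_i$ times the squared length of any edge at $i$ is at most $T^C$. By (5), $\omega$ changes by at most a factor $(\log n)^C$ along an edge. Thus
$$\|\varphi-\bar\varphi\|_{\mathcal E}^2\lesssim(\log n)^C\,\frac1n\sum_{x_i\notin\Omega_0}\omega_i^2.$$
By (6), replacing $\varphi$ by $\bar\varphi$ has a negligible effect.

*Step 2: Replacing the weights.* Only pairs in $\Omega_2$ at distance $O(h_i)$ now contribute. Since $\hat q_i=q(x_i)(1+e_i)^{-(d+4)/2}$ and $1+e_i\asymp1$, such pairs satisfy
$$|W_{ij}-\bar W(x_i,x_j)|\lesssim h_i^2(|e_i|+|e_j|),\qquad|\bar\varphi_i-\bar\varphi_j|\lesssim h_i\omega_i.$$
By Cauchy–Schwarz, Lemma 2(ii) and (17), replacing $W$ by $\bar W$ changes the residual by at most
$$C\Big(\frac1n\sum_{x_i\in\Omega_3}\omega_i^2e_i^2\Big)^{1/2}\|f\|_{\mathcal E}.$$
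This is negligible by Proposition 3. It remains to bound
$$\Lambda(f)=\langle z,f\rangle_n,\qquad z_i=\sum_j\bar W(x_i,x_j)(\bar\varphi_i-\bar\varphi_j)-\lambda\bar\varphi_i.$$
The vector $z$ vanishes outside the interior of $\Omega_2$.

*Step 3: The part $f-\mathcal If$.* Given $x_i\in\Omega_2$, (9) shows that $z_i$ has mean
$$(\mathcal L_\theta-\lambda)\bar\varphi(x_i)+O\big(h_i(\omega_i^2+\Gamma_i)\big).$$
Its variance is $O(h_i^2\omega_i^2)$. Hence $\mathbb E\|hz\|_n^2\lesssim\varepsilon^2$ by (6) and (7). By (15),
$$|\Lambda(f-\mathcal If)|\lesssim\|hz\|_n\|f\|_{\mathcal E},$$
so this part is negligible.

*Step 4: The part $\mathcal If$.* Let $U$ be the union of the cells meeting $\Omega_2$. Let $\mathcal H$ be the span of the restrictions $\psi_Q|_U$, with Hilbert norm
$$\|g\|_U^2=\int_U(|\nabla g|^2+g^2)\,d\mu.$$
This space is deterministic and finite-dimensional. On $G$, (15) and (16) give $\|\mathcal If\|_U\lesssim\|f\|_{\mathcal E}$.

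For fixed $g\in\mathcal H$, put $\Psi(x,y)=\bar W(x,y)[\bar\varphi]_{xy}[g]_{xy}$. Then
$$\Lambda(g)=\frac1n\sum_{i<j}\Psi(x_i,x_j)-\lambda\langle\bar\varphi,g\rangle_n.$$
By (10), integration by parts and (7), $|\mathbb E\Lambda(g)|\lesssim\varepsilon\|g\|_U$.

Terms with disjoint index pairs are independent. The variance of the pair sum is therefore at most
$$n\int\Big(\int\Psi\,d\mu(y)\Big)^2d\mu(x)+\iint\Psi^2\,d\mu\,d\mu\lesssim\iint h(x)^{-4}\Psi^2\,d\mu\,d\mu,$$
where we used $n\mu(B(x,2h))\asymp h^{-4}$. We have $\Psi^2\lesssim h^6\omega^2[g]^2$. Bound $[g]^2$ by $Ch^2$ times the average of $|\nabla g|^2$ along the geodesic, and change variables as in Appendix A.5. Since $qh^{d+4}\asymp1/n$, this gives
$$\operatorname{Var}\Lambda(g)\lesssim\frac1n\int_U\omega^2(|\nabla g|^2+g^2)\,d\mu.$$

Let $(g_l)$ be an orthonormal basis of $\mathcal H$. For each cell $Q\subset U$, the quadratic form $\int_Q(|\nabla g|^2+g^2)d\mu$ is at most $\|g\|_U^2$ and has rank $O(1)$. Its trace is thus $O(1)$. Using $1/n\asymp h(y_Q)^4\mu(Q)$, we conclude that
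$$\mathbb E\sup_{\|g\|_U=1}|\Lambda(g)-\mathbb E\Lambda(g)|^2=\sum_l\operatorname{Var}\Lambda(g_l)\lesssim\frac1n\sum_{Q\subset U}\omega(y_Q)^2\lesssim\int h^4\omega^2d\mu\lesssim\varepsilon^2.$$
Hence $\Lambda(\mathcal If)$ is negligible. ∎

### A.8 Proof of Theorem 1

For fixed $J$, define
$$\Xi_J=\sum_{j\le J}\operatorname{Res}(\varphi_j)+\sum_{j,l\le J}\big|\langle\varphi_j,\varphi_l\rangle_n-\mathbf 1_{j=l}\big|.$$
The eigenfunctions belong to $L^4(\mu)$, and $1/n\le\varepsilon^2$. Proposition 4 therefore gives
$$\mathbb E[\mathbf 1_G\Xi_J^2]\le C_J\varepsilon^2.\tag{20}$$
Work on $G\cap\{\Xi_J\le1\}$. Testing the residual of $\varphi_j$ against $\varphi_j$ shows that $\|\varphi_j\|_{\mathcal E}\le C_J$. Testing it against $\varphi_l$ then gives
$$\mathcal E(\varphi_j,\varphi_l)=\lambda_j\mathbf 1_{j=l}+O_J(\Xi_J).\tag{21}$$

*Step 1: Approximation of low-energy vectors.* We claim that, for each $\eta>0$ and each sufficiently large fixed $J$, the following holds for large $n$ and all $f\in\mathbb R^n$:
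$$\min_{p\in\operatorname{span}(\varphi_1,\dots,\varphi_J)}\|f-p\|_n\le\eta\|f\|_{\mathcal E}.\tag{22}$$
Let $\|f\|_{\mathcal E}=1$ and put $g=\min\{1,(R+1-V)_+\}\,\mathcal If$. Proposition 2, (15) and (16) give
$$\|f-g\|_n\lesssim R^{-a/2}+\rho,\qquad\|g\|_{H^1(\mu)}\le C_R.$$
Let $p$ be the projection of $g$ in $L^2(\mu)$ onto the first $J$ eigenfunctions. Then $\|g-p\|_{L^2(\mu)}\le C_R\lambda_{J+1}^{-1/2}$ and $\|p\|_{\mathcal E}\le C_{R,J}$.

Fix $R'>R+2$. On $\{V>R'\}$ we have $g=0$, and Proposition 2 gives $\|p\mathbf 1_{V>R'}\|_n\le C_{R,J}(R')^{-a/2}$.

On the cells meeting $\{V\le R'\}$, we have $N_Q/n\le2\mu(Q)$. By (14) and Lemma 1(iii), the sum over these cells of $\mu(Q)$ times the squared oscillation of $g-p$ is $O(\rho^2)$. Thus
$$\|(g-p)\mathbf 1_{V\le R'}\|_n\le2\|g-p\|_{L^2(\mu)}+o(1).$$
Choosing $R$, $J$, $R'$ and $n$ large, in this order, proves (22).

*Step 2: Matching the eigenvalues.* Let $k'$ be the first index with $\lambda_{k'}>\lambda_k$, and let $J\ge k'$. Suppose that $\Xi_J\le\delta$ for a small constant $\delta$. For $j\le k'$, the min–max principle and (21) give $\hat\lambda_j\le\lambda_j+C_J\Xi_J$.

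For the lower bound, choose a unit vector $f\in\operatorname{span}(\hat\varphi_1,\dots,\hat\varphi_j)$ orthogonal to $\varphi_1,\dots,\varphi_{j-1}$ for $\langle\cdot,\cdot\rangle_n$. Put $c_l=\langle f,\varphi_l\rangle_n$ and $p=\sum_{l\le J}c_l\varphi_l$. Since $\|f\|_{\mathcal E}^2\le\lambda_{k'}+2$, (22) gives
$$\sum_{l\le J}c_l^2\ge1-\eta^2(\lambda_{k'}+2)-C_J\Xi_J.$$
Consequently,
$$\hat\lambda_j\ge\mathcal E(f,f)\ge2\mathcal E(p,f)-\mathcal E(p,p)\ge\sum_{l\le J}\lambda_lc_l^2-C_J\Xi_J\ge\lambda_j\big(1-\eta^2(\lambda_{k'}+2)\big)-C_J\Xi_J.$$
Let $\gamma>0$ be a lower bound on the distance from $\lambda_k$ to the other distinct eigenvalues. Fix $\eta$, then $J$, then $\delta$, so that $|\hat\lambda_j-\lambda_j|\le\gamma/2$ for all $j\le k'$. It follows that
$$|\hat\lambda_j-\lambda_k|\gtrsim1+\hat\lambda_j\qquad\text{for all }j\le n\text{ with }\lambda_j\ne\lambda_k.\tag{23}$$

*Step 3: The rate.* Let $\Pi$ be the orthogonal projection onto the span of those $\hat\varphi_j$ with $\lambda_j=\lambda_k$. For $\varphi\in S_k$, expansion in the graph eigenbasis and (23) give
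$$\Xi_J^2\ge\operatorname{Res}(\varphi)^2=\sum_j\frac{(\hat\lambda_j-\lambda_k)^2}{1+\hat\lambda_j}\langle\varphi,\hat\varphi_j\rangle_n^2\gtrsim\|\varphi-\Pi\varphi\|_{\mathcal E}^2.$$
Thus $\|\Pi\varphi\|_n=1+O(\Xi_J)$. After decreasing $\delta$, the map $\Pi$ is injective on the eigenspace of $\lambda_k$. By equality of dimensions, it maps this eigenspace onto the range of $\Pi$.

Hence $\hat\varphi_k=\Pi\varphi/\|\Pi\varphi\|_n$ for some $\varphi\in S_k$. The term $j=k$ in the last display bounds the eigenvalue error. We obtain
$$|\hat\lambda_k-\lambda_k|+\|\hat\varphi_k-\varphi\|_{\mathcal E}\lesssim\Xi_J\qquad\text{on }G\cap\{\Xi_J\le\delta\}.\tag{24}$$
The theorem follows from (20), Markov's inequality, Lemma 2 and Proposition 3. On $\mathcal C$, Lemma 1(iii) makes $k'$, $J$, $\delta$ and all the constants uniform. ∎

### A.9 Proof of Theorem 2

For large $n$, we have $\Omega_0=M$ and $h\asymp\sqrt\varepsilon$. On $G$, Proposition 1 gives $r\asymp\sqrt\varepsilon$, so $r$ belongs to a deterministic set of $O(1)$ values. Since $r\ge10s(x_i)$ for all $i$, the ball $B(x,r)$ contains the cell of $x$. The denominator of $\mathcal Sf$ is therefore $\asymp r^{-4}$ throughout $M$.

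*Step 1: Stability.* On a cell $Q$, Cauchy–Schwarz gives
$$|\mathcal Sf-m_Q|^2+r^2|\nabla\mathcal Sf|^2\lesssim r^8\sum_{x_i\in Q}\ \sum_{x_j\in B(x_i,Cr)}(f_i-f_j)^2.$$
Integrate using $\mu(Q)\asymp1/(nr^4)$, and sum over the cells. By (17) and $\deg_i\lesssim r^{-2}$, we have on $G$
$$\|\mathcal Sf\|_{H^1(M)}\lesssim\|f\|_{\mathcal E}\lesssim r^{-1}\|f\|_n.\tag{25}$$

*Step 2: Approximation.* Fix an eigenfunction $\varphi$ and one of the possible values of $r$, now treated as deterministic. With $\kappa_i(x)=\kappa(|x-x_i|^2/r^2)$, put
$$A_n(x)=\frac1{nr^d}\sum_i\kappa_i(x)\big(\varphi(x_i)-\varphi(x)\big),\qquad B_n(x)=\frac1{nr^d}\sum_i\kappa_i(x).$$
When $G$ holds and the algorithm selects this $r$, we have $\mathcal S\varphi-\varphi=A_n/B_n$, $B_n\asymp1$ and $|\nabla B_n|\lesssim1/r$. Hence
$$|\mathcal S\varphi-\varphi|+|\nabla(\mathcal S\varphi-\varphi)|\lesssim|A_n|+|\nabla A_n|+|\mathbb EA_n|\,|\nabla B_n|+r^{-1}|A_n-\mathbb EA_n|.\tag{26}$$
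Since $nr^d\asymp r^{-4}$, the variances of $A_n$, $\nabla A_n$ and $\nabla B_n$ are $O(r^6)$, $O(r^4)$ and $O(r^2)$, respectively.

For the means, substitute $y=\exp_x(r\xi)$. By (11), the tangential gradient of the kernel in $x$ is
$$-2r^{-1}\big(\kappa'(|\xi|^2)\xi+O(r^2)\big).$$
Expand $q$ and $\varphi$ as in Appendix A.5 and drop the odd terms. This gives $\mathbb EA_n=O(r^2)$, $\mathbb E\nabla B_n=O(1)$, and
$$\mathbb E\nabla A_n=q\nabla\varphi\int\big(-2\kappa'(|\xi|^2)\xi_1^2-\kappa(|\xi|^2)\big)d\xi+O\big(r^2(1+\Gamma_r)\big).$$
Here $\Gamma_r$ is $\Gamma$ with $r$ in place of $h$, so $\|\Gamma_r\|_{L^2(M)}\lesssim1$. The displayed integral vanishes by integration by parts.

Square (26), integrate over $M$, and sum over the possible values of $r$. We obtain
$$\mathbb E\big[\mathbf 1_G\|\mathcal S\varphi-\varphi\|_{H^1(M)}^2\big]\lesssim\varepsilon^2.\tag{27}$$

*Step 3: The risk.* Let $G'=G\cap\{\hat d=d\}\cap\{\Xi_J\le\delta\}$. On $G'$, (24) and (25) bound the loss by
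$$C\,\Xi_J+\sum_{j:\lambda_j=\lambda_k}\|\mathcal S\varphi_j-\varphi_j\|_{H^1(M)}.$$
By (20) and (27), this event contributes $O(\varepsilon)$ to the risk.

The event $G\setminus G'$ has probability $O(\varepsilon^2)$. The computed eigenvector has unit norm whatever the value of $\hat d$, so (25) bounds the loss there by $C(\log n+\varepsilon^{-1/2})$. This event also contributes $O(\varepsilon)$.

For every sample, (3) gives $1\le2n\max_iu_i^2$, and hence $r\ge(2n)^{-1/4}$. Also $\|\hat\varphi_k\|_\infty\le\sqrt n$. The definition of $\mathcal S$ then bounds the loss by $Cn^2$. By Lemma 2, the contribution of $G^c$ is $o(\varepsilon)$. The same deterministic bound covers the values of $n$ below the threshold used above. ∎
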